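\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\scr#1{{\cal #1}}
\def\qed{ \rule{.1in}{.1in}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hel}{\mathrm{Hel}}

\title{\LARGE\bf A Bit-Rate Lower Bound for Distributed Observers\\
on Switching Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lower bound is derived on the communication needed by any distributed
observer, linear or not, for a discrete-time linear system whose directed
neighbor graph is strongly connected but can change arbitrarily at each
sample. Each agent may broadcast at most $r$ bits per sample and is told only
who its own neighbors are. It is shown that if $M$ agents share an
unobservable mode whose modulus is at least a fixed number greater than one,
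then bounded estimation errors require $r=\Omega(\log M/\log\log M)$. For
fixed $r$, the jointly unobservable entropy which $M$ agents can track is at
most $2^{-\Omega(\sqrt{\log M})}$ bits per sample, although at least $r$ bits
cross every cut at every sample. In particular, no fixed $r$ enables
arbitrarily large networks to track $x(\tau+1)=1.01x(\tau)$ from a single
sensor, whereas one bit suffices on every constant strongly connected graph.
A strict loss occurs already with five agents and two graphs.
\end{abstract}

\section{Introduction}

Suppose each of $m$ agents senses one output $y_i=C_ix$ of a jointly
observable system $x(\tau+1)=Ax(\tau)$, and that all of them are to estimate
$x$ by communicating with their neighbors. For a constant, strongly connected
neighbor graph, observers which accomplish this are well understood
\cite{martins,TAC}. Building on an idea from \cite{kim}, Wang, Liu, Morse and
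Anderson \cite{source,split} obtained any prescribed convergence rate for
graphs which switch arbitrarily while remaining strongly connected. Their
observer makes $q$ exchanges between successive samples, and the required $q$
depends on the size of the network. Mitra, Richards, Bagchi and Sundaram
\cite{aoi} reduced the number of exchanges to one by attaching to each
estimate an index recording its age. The range of this index also grows with
the network.

It is natural to ask if the communication per sample {\em must} grow with the
network. For unrestricted observers the question has to be posed in bits,
since one real number can encode anything. Existing theory suggests that the
answer should be no. Over a single channel, the required bit rate is
determined by the unstable eigenvalues of $A$ \cite{nair,tatikonda}.
Conditions of the same kind govern several sensors and constant networks,
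under structural assumptions on $A$ and the $C_i$ \cite{matveev,johnston}.
Networks with random link failures attain their cut capacity if the receivers
are told which links failed \cite{dana}. Under arbitrary switching, network
coding spreads data at the optimal order of speed when messages are long
enough to carry coding headers \cite{haeupler}. For short messages, strong
lower bounds are known for algorithms which only store and forward
\cite{klo,dutta}, but coding can violate bounds of this type \cite{haeupler}.

The purpose of this paper is to prove that the answer is yes, whenever many
agents share an unobservable unstable mode and there is a hard limit on the
bits sent per sample. No restriction is placed on memory, computation or
coding, and agents may see their neighbors' labels. Cut-set bounds are known
to be loose for some noisy relay networks \cite{wu}. Here the links are
noiseless, and the bound is shown to be loose by a factor which grows faster
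than any power of $\log m$. No earlier bound of this kind for unrestricted
algorithms on such networks is known to the author.

Several ideas in the proofs are borrowed. That it is costly to disclose who
holds a piece of data underlies \cite{braverman}. Use is also made of the
rectangle property of protocols \cite{kn}, of conditioning to remove
correlations \cite{montanari,rt}, of Csisz\'ar's sum identity \cite{elgamal},
of sequential coupling \cite{marton}, and of bounds which include a penalty
for a change of measure \cite{tyagi}. The random pool of \S\ref{loop} is in
the spirit of \cite{alwz}.

Some facts about divergences are collected in \S\ref{div}. The problem and the
main result are stated in \S\ref{form}, and a small example is treated in
\S\ref{small}. The switching network used in the main proof is described in
\S\ref{net}. Its basic component is analyzed in \S\ref{model}, and the proof
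is completed in \S\ref{loop}.

\subsection{Divergences}\label{div}

Entropy $H$ and mutual information $I$ are in natural units, and $\log$ is to
base two. For probability vectors $\psi$ and $\rho$, let
$D(\psi\|\rho)=\sum\rho\,\phi(\psi/\rho)$ where $\phi(t)=t\ln t-t+1$, and let
$\hel(\psi,\rho)=\sum(\sqrt\psi-\sqrt\rho)^2$. The square root of $\hel$ is a
metric, and $\hel(\psi,\rho)\le\|\psi-\rho\|_1$. By elementary calculus
\begin{equation}\label{hel}
(\sqrt t-1)^2\le\phi(t)\le(2+\ln^+t)(\sqrt t-1)^2.
\end{equation}

Suppose a {\em reference law} has been specified for a family of finite-valued
random variables. For $Y$ in the family and any random variable $V$, write
$D(Y|V)$ for the expected divergence of the true law of $Y$ given $V$ from the
reference law of $Y$. Here the reference law is conditioned on those members
of the family which $V$ includes. If $\scr E$ is an event determined by $V$,
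write $D_{\scr E}(Y|V)$ for the part of the expectation contributed by
$\scr E$. Besides the chain rule and data processing, the following facts will
be needed.

\begin{enumerate}
\item[(D1)] If adjoining $V'$ to $V$ leaves the reference law unchanged, then
$D(Y|V,V')=D(Y|V)+I(Y;V'|V)$.
\item[(D2)] If the $Y_j$ are independent under the reference law, then
$\sum_jD(Y_j|V)\le D(Y_1,Y_2,\ldots|V)$.
\item[(D3)] If $\rho$ gives mass at least $2/3$ to a ``blank'' letter, then
$D(\psi\|\rho)$ is at most four times the sum of its nonblank terms.
\item[(D4)] Suppose a random string has $N$ entries, each blank or one of at
most $2^r$ symbols, with $n$ nonblank entries on average. Then its entropy is
at most $n(r+\ln(1/\zeta))+\zeta N$ for any $\zeta\in(0,1]$.
\end{enumerate}

To verify (D3), let $t$ and $t_0\le1/3$ be the nonblank masses of $\psi$ and
$\rho$. The blank term is at most $\frac32(t-t_0)^2$, while the other terms
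total at least $t_0\phi(t/t_0)\ge\frac12(t-t_0)^2$. For (D4), compare with the
product law which gives relative weight $1$ to a blank and $\zeta2^{-r}$ to
each symbol.

\section{Problem}\label{form}

The setting is that of \cite{source}. At event times $\tau=0,1,\ldots$, agent
$i\in\{1,\ldots,m\}$ senses $y_i(\tau)$, where
$$x(\tau+1)=Ax(\tau),\qquad y_i(\tau)=C_ix(\tau).$$
By {\em interval} $\tau$ is meant the time between events $\tau$ and $\tau+1$.
During this interval the neighbor graph is a strongly connected directed graph
$\mathbb N(\tau)$. Agent $i$ {\em hears} agent $j$ if there is an arc from $j$
to $i$. Every sequence of such graphs is admissible.

Each interval consists of $r\ge1$ rounds, and in each round every agent
broadcasts one bit. This covers any scheme with a fixed number of exchanges of
fixed word length, $r$ bits in all. At the start of an interval, an agent is
told the labels of the agents it will hear, and it knows which of them sent
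each bit it receives. It is told nothing else about $\mathbb N(\tau)$. An
{\em $r$-bit observer} is any collection of deterministic causal rules by
which each agent $i$ computes its bits and its estimate $x_i(\tau)$ from this
information and from $y_i$. The rules may depend on $m$, $A$ and all of the
$C_j$. They are taken to be defined, arbitrarily if need be, on histories
which cannot occur.

The observer {\em attains rate} $\lambda\in(0,1]$ if there is a constant
$\gamma$ such that
$$\|x_i(\tau)-x(\tau)\|\le\gamma\lambda^\tau$$
for all $i$ and $\tau$, all $\|x(0)\|\le1$, and all admissible graph
sequences. For $\lambda=1$ this asks only for bounded errors.

Let $\scr V_i$ be the unobservable space of $(C_i,A)$. For a nonempty set
$\scr I$ of agents, $\scr V_{\scr I}=\bigcap_{i\in\scr I}\scr V_i$ is
$A$-invariant. Joint observability, which is assumed, means that this subspace
is zero when $\scr I$ contains all agents. Define
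$$h(\scr I)=\sum_\mu\log^+(|\mu|/\lambda),$$
where $\mu$ ranges over the eigenvalues of $A|\scr V_{\scr I}$, counted with
multiplicity. If $\scr I$ is a proper subset, at least $r$ bits enter it in
every interval. Counting bits across cuts therefore yields only the condition
$h(\scr I)\le r$. The main result is that much more is necessary.

\begin{theorem}\label{main}
There is an absolute constant $c_0$ with the following property. Suppose an
$r$-bit observer attains rate $\lambda$ for all admissible graph sequences.
Let $0<\epsilon\le1/2$ and $\ell=\log(r/\epsilon)$. Then $h(\scr I)\le\epsilon$
for every set $\scr I$ of at least $2^{c_0\ell(r+\ell)}$ agents.
\end{theorem}

\begin{corollary}\label{cor}
There is an absolute constant $c_1>0$ such that the following hold for any such
observer and any set $\scr I$ of $M$ agents.
\begin{enumerate}
\item If $h(\scr I)\ge h_0>0$ and $M$ is sufficiently large in terms of $h_0$,
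then $r\ge c_1\log M/\log\log M$.
\item If $M$ is sufficiently large in terms of $r$, then
$h(\scr I)\le2^{-c_1\sqrt{\log M}}$.
\end{enumerate}
\end{corollary}

\noindent{\bf Proof of Corollary \ref{cor}:} If the first claim failed, take
$\epsilon=\frac12\min\{h_0,1\}$. Then $\ell\le2\log\log M$, so
$c_0\ell(r+\ell)\le\log M$ for small $c_1$ and large $M$, which contradicts
Theorem \ref{main}. For the second claim take
$\epsilon=2^{-c_1\sqrt{\log M}}$. \qed

For comparison, suppose $x$ is a scalar which agent 1 senses and the others do
not, and let $h=\log(|A|/\lambda)>0$. If the graph is constant, then $r\ge h$
suffices, even if the graph is unknown. Agent 1 sends a one followed by the
binary digits of $(x(0)+1)/2$. Every other agent sends zeros until it receives
a one, and then repeats that sender's bits one round late. Under arbitrary
switching $r\ge(m-1)h$ suffices, since each digit can be flooded in $m-1$
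rounds. Thus an observer exists for each $m$ if $r$ is large enough, but by
Corollary \ref{cor} no single $r$ serves all $m$.

The system enters the proofs only through the following standard volume
estimate.

\begin{lemma}\label{vol}
Suppose an observer attains rate $\lambda$, and fix $\scr I$. There is a
$\gamma'>0$ and, for each $L$, a finite set $\scr X$ of at least
$\gamma'2^{h(\scr I)L}$ initial states, such that the following holds. If
$x(0)\in\scr X$, then each agent in $\scr I$ senses only zeros and can
identify $x(0)$ at event time $L$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{vol}:} Let $\scr U$ be the invariant subspace
of $A|\scr V_{\scr I}$ belonging to the eigenvalues with $|\mu|>\lambda$. On
$\scr U$, the map $(A/\lambda)^L$ multiplies volumes by $2^{h(\scr I)L}$. In
the image of the unit ball of $\scr U$, choose a maximal set of points more
than $2\gamma$ apart. Balls of radius $2\gamma$ about these points cover the
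image, so there are at least $\gamma'2^{h(\scr I)L}$ of them. Let $\scr X$
consist of their preimages. \qed

\section{A Small Example}\label{small}

The constant $c_0$ produced below is very large. The phenomenon, however,
appears in small networks.

\begin{proposition}\label{five}
Let $m\ge5$ and let $\scr I$ consist of four agents. There are two strongly
connected graphs such that, if an $r$-bit observer attains rate $\lambda$
under arbitrary switching between them, then
$$h(\scr I)\le r-\frac13\log\frac{4}{3+2^{-r}}.$$
\end{proposition}

In the scalar example with $m=5$ and $r=\lambda=1$, either graph by itself
permits $|A|=2$. Switching between them requires $|A|\le7^{1/3}<1.92$.

\noindent{\bf Proof of Proposition \ref{five}:} Relabel so that
$\scr I=\{1,2,3,4\}$. In both graphs, 1 and 2 hear each other, 3 hears 1, and
4 hears 2. The agents outside $\scr I$ hear one another as well as 3 and 4. In
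the first graph 1 also hears 5; in the second graph 2 does.

Let $x=x(0)\in\scr X$. For $i=1,2$, let $N_i(x)$ be the number of bit strings
which agent $i$ can send in the first $L$ intervals as the switching varies.
Agents 3 and 4 identify $x$, so each string determines $x$ and
$\sum_xN_i(x)\le2^{rL}$. Call the pair of strings a transcript, and let
$\pi(t|x)$ be the fraction of switching sequences which produce transcript $t$.

Let $\scr S_i$ be the set of intervals in which $i$ hears 5. The two sets are
complementary, but the rules can be run for any pair $(\scr S_1,\scr S_2)$.
Given $x$ and $t$, the bits of agent 5 are determined. Hence the pairs which
produce $t$ form a product set, each of whose factors has density at least
$\pi(t|x)$. Independent, uniformly chosen sets therefore produce $t$ with
probability at least $\pi(t|x)^2$. On the other hand, a fixed pair produces at
most $2^{r|\scr S_1\cup\scr S_2|}$ transcripts as $x$ varies. Consequently
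$$\sum_x\frac1{N_1(x)N_2(x)}\le\sum_{x,t}\pi(t|x)^2
\le\Big(\frac{1+3\cdot2^r}{4}\Big)^L.$$
By H\"older's inequality, $|\scr X|^3\le2^{2rL}((1+3\cdot2^r)/4)^L$. Now use
Lemma \ref{vol} and let $L\to\infty$. \qed

\section{The Network}\label{net}

Fix an integer $d\ge1$ and set
$$K=K_02^{r+d},\qquad k=K^{400},\qquad p=K/k,$$
where $K_0$ is a sufficiently large absolute integer. All constants in
$O(\cdot)$ are absolute. A {\em symbol} is a string of $r$ bits.

A {\em relay tree} of depth $d$ is a complete $k$-ary tree together with an
output vertex. Its {\em configuration} at time $\tau$ is a pair
$(a_\tau,c_\tau)$. Here $a_\tau\in\{1,\ldots,k\}^d$ specifies a path from the
root to a leaf, and $c_\tau$ is a $d\times k$ array of zeros and ones. Each
vertex on the path, other than the root, hears its parent, and the output
vertex hears the path's leaf. In addition, the $j$th child of the path's
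vertex at depth $i-1$ hears that vertex if the $(i,j)$th entry of $c_\tau$ is
one. There are no other arcs. Under the {\em nominal law}, $a_\tau$ is uniform,
each entry of $c_\tau$ is one with probability $p$, and all of these variables
are independent. Thus a child hears its parent about $K$ times as often as it
lies on the path, and is not told which occasions are which.

Connect $K$ relay trees in series, so that the $i$th has root $o_{i-1}$ and
output vertex $o_i$. Represent each vertex by a chain of $r+1$ agents from
$\scr I$, each of which hears its predecessor. An arc between vertices runs
from the last agent of one chain to the first agent of the other. The number
of agents used is at most
\begin{equation}\label{size}
(r+1)(2Kk^d+1)=2^{O(d(r+d))}.
\end{equation}
Call the last agent of $o_K$ the {\em terminal agent}, and let every agent hear
it. Call the agents not in any chain {\em spare}. If $h(\scr I)>0$ there is at
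least one, by joint observability. Let the spare agents hear everyone, and let
the first agent of $o_0$ hear the spare agents. Every agent then reaches
$o_0$, which reaches the terminal agent, which reaches every agent. So each
choice of configurations gives a strongly connected graph.

By the symbol of a vertex at time $\tau$ is meant the $r$ bits which its last
agent sends in interval $\tau$. Write $z_\tau$ for the symbol of $o_K$, and let
$x(0)\in\scr X$. Information advances one agent along a chain per round.
Therefore nothing which the first agent of a chain learns in interval $\tau$,
including its neighbor set, can travel down the chain in time to affect that
interval's symbol. Three consequences follow.

\begin{enumerate}
\item[(N1)] $z_\tau$ is a function of what $o_K$ received through its tree
before time $\tau$.
\item[(N2)] For every other vertex except $o_0$, the symbol at time $\tau$ is a
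function of $z_{\le\tau}$ and of what the vertex received through the trees
before time $\tau$.
\item[(N3)] Every symbol at time $\tau$ is a function of $x(0)$ and the
configurations before time $\tau$.
\end{enumerate}

\section{The Tree Model}\label{model}

In this section a single relay tree of depth $d'\le d$ is considered at times
$0\le\tau<L$. The root sends symbols $u_\tau$. Every other tree vertex follows
a fixed {\em rule}, which gives its symbol as a function of the time and of its
earlier receptions. The output vertex receives symbols $v_\tau$; for $d'=0$
this means that $v=u$. A letter without a time subscript denotes the whole
sequence.

The joint law of $(u,a,c)$ is allowed to be arbitrary. With the nominal law as
the reference law for $(a,c)$, define
\begin{align*}
\Delta&=\sum_\tau D(a_\tau,c_\tau|u_{\le\tau},a_{<\tau},c_{<\tau}),\\
S&=\sum_\tau D(c_\tau|a,v,u_{\le\tau},c_{<\tau}),
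\end{align*}
and $\Gamma=\Delta+L/K$. Note that $\Delta=0$ if each configuration is freshly
drawn from the nominal law, even if the root knows all earlier configurations.
In that case $S$ is the part of the output's entropy which is spent on
describing $c$. The aim is to show that this is almost all of it.

\begin{proposition}\label{tree}
There is a number $\kappa$, equal to an absolute constant times $\ln^2K$, such
that for all $d'\le d$, all $L$, all rules and all laws of $(u,a,c)$,
$$H(v|a)\le S+r2^{-d'}L+\kappa\Gamma.$$
\end{proposition}

The proof examines the root's children one at a time. For a given child, let
$e_\tau=1$ if it lies on the path at time $\tau$, and $e_\tau=0$ otherwise. Let
$w_\tau$ be $u_\tau$ if it hears the root, and blank otherwise. Its rule has
the form $f_\tau(w_{<\tau})$. When $e_\tau=1$, let $s_\tau=f_\tau(w_{<\tau})$
and let $b_\tau=(a'_\tau,c'_\tau)$ be the configuration of its subtree. When
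$e_\tau=0$, let $s_\tau$ and $b_\tau$ be blank.

Given probability vectors $\xi_\tau$ on the symbols, with entries at least
$K^{-3}$, define a reference law for $(e,w,b)$ as follows. Different times are
independent, and $e_\tau=1$ with probability $1/k$. If $e_\tau=1$, then
$w_\tau$ has law $\xi_\tau$, and $b_\tau$ is independent of it and nominal. If
$e_\tau=0$, then $w_\tau$ equals a symbol $\sigma$ with probability
$p\xi_\tau(\sigma)$. Under this law $w_\tau=\sigma$ has probability
$$\rho_\tau(\sigma)=\bar p\,\xi_\tau(\sigma),\qquad
\bar p=p+(1-p)/k\le2p,$$
and given $w_\tau=\sigma$, the probability that $e_\tau=1$ is
$\theta=1/(k\bar p)\le1/K$.

The next lemma says that a child cannot favor the symbols which it received
while on the path.

\begin{lemma}\label{sample}
Let $(e,w,b)$ have any law with $\delta=D(e,w,b)$ finite, and let
$n=\E\sum_\tau e_\tau$. There is a number $U=O(\ln K)(\delta+rn/K)$ for which
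the following hold.
\begin{enumerate}
\item $\sum_\tau D_{e_\tau=1}(w_\tau|e,s,b,w_{<\tau})\le U$.
\item A random sequence $\tilde w$ can be generated from $(e,s)$ alone, so that
$f_\tau(\tilde w_{<\tau})=s_\tau$ whenever $e_\tau=1$, and
$D(\tilde w|e)\le U$. Here and later the reference law of $\tilde w$ is
$\prod_\tau\rho_\tau$, regardless of the conditioning.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{sample}:} Write $E_\tau=(e_\tau,s_\tau)$ and
$V_\tau=(w_{<\tau},E_{>\tau})$. Note that $s_\tau$ is determined by $e_\tau$
and $w_{<\tau}$. By (D1) and the chain rule,
\begin{align}
\sum_\tau D(e_\tau|V_\tau,w_\tau)&\le D(e|w)\le\delta,\label{s1}\\
\sum_\tau D(w_\tau|V_\tau,e_\tau)&\le D(w|e,s)\le\delta+rn.\label{s2}
\end{align}
Let $\hat w_\tau$ be $w_\tau$ if $e_\tau=1$ and blank otherwise, and put
$U_0=\sum_\tau D(\hat w_\tau|V_\tau)$. Then
\begin{equation}\label{s3}
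U_0=\sum_\tau D(e_\tau|V_\tau)+\sum_\tau D_{e_\tau=1}(w_\tau|V_\tau,e_\tau).
\end{equation}
It follows from \eqref{s2} and \eqref{s3} that
$\sum_\tau D(w_\tau|V_\tau)\le U_0+\delta+rn$.

Fix a value of $V_\tau$, and let $\psi$ and $\chi$ be the conditional laws of
$w_\tau$ and $\hat w_\tau$. With sums over nonblank letters,
\begin{multline*}
\sum(\sqrt\chi-\sqrt{\theta\rho_\tau})^2\\
\le2\sum(\sqrt\chi-\sqrt{\theta\psi})^2
+2\theta\sum(\sqrt\psi-\sqrt{\rho_\tau})^2.
\end{multline*}
By \eqref{hel}, the expectation of the right side is at most
$2D(e_\tau|V_\tau,w_\tau)+2\theta D(w_\tau|V_\tau)$. Since
$\theta\rho_\tau(\sigma)\ge k^{-1}K^{-3}$, (D3) and \eqref{hel} show that
$D(\hat w_\tau|V_\tau)$ is at most $O(\ln K)$ times the expectation of the left
side. In view of \eqref{s1},
$$U_0\le O(\ln K)\big(\delta+\theta(U_0+\delta+rn)\big).$$
As $\theta\le1/K$ and $K$ is large, $U_0=O(\ln K)(\delta+rn/K)$. Set
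$U=U_0+\delta$.

By (D1) and \eqref{s3}, the sum in the first claim exceeds $U_0$ by at most
$$\sum_\tau I(w_\tau;E_{<\tau}|w_{<\tau},E_{\ge\tau})+I(w;b|e,s).$$
The last term is at most $I(w;b|e)\le D(b|e,w)$. Expanding the sum by the chain
rule and interchanging the order of summation turns it into
$$\sum_\tau I(w_{>\tau};e_\tau|w_{\le\tau},E_{>\tau})
\le\sum_\tau D(e_\tau|w,e_{>\tau}).$$
The right side is $D(e|w)$. Since $D(e|w)+D(b|e,w)\le\delta$, the first claim
follows.

For the second claim, draw $\tilde w_0,\tilde w_1,\ldots$ in turn, using for
$\tilde w_\tau$ the conditional law of $w_\tau$ given
$V_\tau=(\tilde w_{<\tau},E_{>\tau})$. By induction,
$(\tilde w_{<\tau},E_{\ge\tau})$ has the same law as $(w_{<\tau},E_{\ge\tau})$
for every $\tau\le L$. In particular $f_\tau(\tilde w_{<\tau})=s_\tau$ when
$e_\tau=1$. The joint law of $(\tilde w,E)$ is
$$\Pr(E)\prod_\tau\Pr(w_\tau|V_\tau)=\Pr(w)\prod_\tau\Pr(E_\tau|V_\tau),$$
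both sides being
$\prod_{\tau\le L}\Pr(w_{<\tau},E_{\ge\tau})/\prod_{\tau<L}\Pr(V_\tau)$. Each
factor on the right involves only variables whose joint law has been
preserved. Hence
$D(\tilde w,e)=D(w)+\sum_\tau D(e_\tau|V_\tau)\le\delta+U_0$. \qed

\noindent{\bf Proof of Proposition \ref{tree}:} For $d'=0$ the claim holds
because $H(v)\le rL$. Suppose that it holds for depth $d'-1$.

{\em Step 1: choosing $\xi_\tau$.} Among all functions $B$ of $(u,a,c)$, choose
one which minimizes $\sum_\tau H(u_\tau|B)+K^2H(B)$. Comparison with a constant
gives $H(B)\le rL/K^2\le\Gamma$. Comparison with $(B,e,w,b)$ gives, for every
child,
\begin{equation}\label{pin}
\sum_\tau I(u_\tau;e,w,b|B)\le K^2H(e,w,b).
\end{equation}
By (D1) and the chain rule, adjoining $B$ to the conditioning raises each of
$\Delta$ and $S$ by at most $H(B)$.

Let $\xi^0_\tau$ be the law of $u_\tau$ given $B$, and define
$$\xi_\tau=(1-K^{-2})\xi_\tau^0+K^{-2}2^{-r}.$$
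For each value of $B$, these vectors define the reference law of $(e,w,b)$. Let
$g_\tau=1$ if $w_\tau$ is nonblank, and $g_\tau=0$ otherwise. With
$\beta=3K^{150}$, define for child $j$
$$\eta_{j\tau}=2K^{-2}\Pr(g_\tau=1)+2\beta p\sqrt{I(u_\tau;e,w,b|B)}.$$
It is claimed that
\begin{equation}\label{eta}
\sum_{j,\tau}\eta_{j\tau}\le7\Gamma.
\end{equation}
To see this, note that $D(c)\le\Delta$, and that $\E F(c)$ is at most $D(c)$
plus the logarithm of the nominal mean of $\exp F(c)$, for any function $F$.
So the expected number of ones in the first rows of the $c_\tau$ is at most
$2KL+\Delta$, and the expected number in all rows is at most $2dKL+\Delta$.
The first terms of the $\eta_{j\tau}$ therefore total at most $6\Gamma$.

Next apply (D4) with $\zeta=1/k$ to $e$, to $w$, and to $c'$ given $e$, and
allow $d\ln k$ for each nonblank $a'_\tau$. Summed over the children, this gives
$$\sum_jH(e,w,b)\le O(\ln K)(dKL+\Delta)\le K^3\Gamma.$$
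By \eqref{pin}, the Cauchy--Schwarz inequality and $L\le K\Gamma$, the second
terms total at most $2\beta pK^3\sqrt k\,\Gamma\le\Gamma$. This proves
\eqref{eta}.

{\em Step 2: an inequality for one reception.} Let $V$ be a function of
$(B,e,w,b)$ which includes $B$, and let $Y$ include $g_\tau$. Suppose that
under the reference law given $V$, the event $g_\tau=1$ has probability
$p'\le2p$, and that on this event $w_\tau$ has law $\xi_\tau$ given $Y$. Then
\begin{equation}\label{val}
D(Y,w_\tau|V)\le D(Y|V,u_\tau)+\tfrac1{50}D(w_\tau|V)+\eta_{j\tau}.
\end{equation}
The same is true with the hypothesis and the three divergences restricted to an
event determined by $V$.

To prove this, fix a value of $V$, and let $\nu$ and $\psi$ be the conditional
laws of $u_\tau$ and $w_\tau$. Apply the log-sum inequality to the outcomes with
$g_\tau=0$. This shows that the divergence of $(Y,w_\tau)$ exceeds that of $Y$
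given $u_\tau$ by at most
$$\sum_\sigma\psi(\sigma)\ln\frac{\nu(\sigma)}{\xi_\tau(\sigma)}.$$
Call $\sigma$ heavy if $\psi(\sigma)>\beta p'\xi_\tau(\sigma)$. A heavy symbol
contributes at most $3\psi(\sigma)\ln K$ to this sum, and at least
$\psi(\sigma)(\ln\beta-1)\ge150\psi(\sigma)\ln K$ to the divergence of
$w_\tau$. For the other symbols, write
$\bar\xi=\xi_\tau/(1-K^{-2})\ge\xi^0_\tau$. Then $\psi\le2\beta p\bar\xi$, so
$$\psi\ln\frac{\nu}{\xi_\tau}\le\frac{2\psi}{K^2}+\psi\ln^+\frac{\nu}{\bar\xi}
\le\frac{2\psi}{K^2}+2\beta p(\nu-\xi_\tau^0)^+.$$
Averaging over $V$ and using Pinsker's inequality gives \eqref{val}.

{\em Step 3: the children are close to the reference law.} For child $j$, put
$\delta_j=D(e,w,b|B)$ and $n_j=\E\sum_\tau e_\tau$, so that $\sum_jn_j=L$.
Expand $\delta_j$ by the chain rule. Apply \eqref{val} with
$Y=(e_\tau,g_\tau,b_\tau)$ and $V=(B,e_{<\tau},w_{<\tau},b_{<\tau})$, and then
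enlarge $(V,u_\tau)$ to $P_\tau=(B,u_{\le\tau},a_{<\tau},c_{<\tau})$. The result
is
$$\delta_j\le\sum_\tau D(e_\tau,g_\tau,b_\tau|P_\tau)+\frac{\delta_j}{50}
+\sum_\tau\eta_{j\tau}.$$
By (D3), the sum of $D(e_\tau|P_\tau)$ over the children is at most four times
the divergence of the first entry of $a_\tau$. Given this entry, the children's
pairs $(g_\tau,b_\tau)$ depend on disjoint entries of the configuration, so (D2)
applies. The first terms on the right thus total at most
$4(\Delta+H(B))\le4\Gamma$, because $H(B)\le L/K$. With \eqref{eta} it follows
that
\begin{equation}\label{delta}
\sum_j\delta_j\le12\Gamma,\qquad\sum_jU_j=O(\ln^2K)\Gamma.
\end{equation}
Here $U_j$ is the bound in Lemma \ref{sample}, applied for each value of $B$
and averaged.

{\em Step 4: the inductive hypothesis.} Let $v^j$ be the part of $v$ received
while child $j$ is on the path. It is a function of $(e,s,b)$. Put
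$Z_j=(B,e,a',v^j)$ and
\begin{align*}
H_j&=H(v^j|B,e,a'),\\
F_j&=\sum_\tau D(w_\tau|Z_j,w_{<\tau},c'_{<\tau}),\\
G_j&=\sum_\tau D(c'_\tau|Z_j,w_{\le\tau},c'_{<\tau}).
\end{align*}
Since $F_j+G_j=D(w,c'|Z_j)=H_j+D(w,c'|B,e,a')$,
\begin{equation}\label{split}
H_j\le F_j+G_j\le H_j+\delta_j.
\end{equation}
For each value of $(B,e)$, the subtree of child $j$ is a relay tree of depth
$d'-1$, operated at the times when $e_\tau=1$ and with root symbols $s_\tau$.
By (D1), the average of its $S$ is at most $G_j$, and the average of its
$\Delta$ is at most $D(b|B,e,w)\le\delta_j$. Therefore
$$H_j\le G_j+r2^{1-d'}n_j+\kappa(\delta_j+n_j/K).$$
From this, \eqref{delta} and \eqref{split},
\begin{equation}\label{F}
\sum_jF_j\le r2^{1-d'}L+(13\kappa+12)\Gamma.
\end{equation}

{\em Step 5: conclusion.} With $V=(Z_j,w_{<\tau},c'_{<\tau})$, the quantity
$F_j+G_j$ is the sum over $\tau$ of $D(w_\tau,c'_\tau|V)$. On the event
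$e_\tau=0$, apply \eqref{val} with $Y=g_\tau$. The event $e_\tau=1$ contributes
$$D_{e_\tau=1}(w_\tau|V)+D_{e_\tau=1}(c'_\tau|V,u_\tau).$$
Since $V$ is a function of $(B,e,s,b,w_{<\tau})$, Lemma \ref{sample} bounds the
sum over $\tau$ of the first of these terms by $U_j$. Thus
$$H_j\le\sum_\tau D(g_\tau,c'_\tau|V,u_\tau)+\frac{F_j}{50}+U_j
+\sum_\tau\eta_{j\tau}.$$
Enlarge $(V,u_\tau)$ to $(B,a,v,u_{\le\tau},c_{<\tau})$ and sum over $j$. By
(D2), the first terms total at most $S+H(B)$. Using \eqref{eta}, \eqref{delta}
and \eqref{F},
\begin{multline*}
H(B)+\sum_jH_j\\
\le S+r2^{-d'}L+\Big(\frac{13\kappa}{50}+O(\ln^2K)\Big)\Gamma.
\end{multline*}
The implied constant does not depend on $\kappa$ or $d'$. So if $\kappa$ is a
sufficiently large multiple of $\ln^2K$,
\begin{equation}\label{H}
H(B)+\sum_jH_j\le S+r2^{-d'}L+\kappa\Gamma.
\end{equation}
The left side is at least $H(v|a)$. \qed

\section{Closing the Loop}\label{loop}

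In the network of \S\ref{net} the rules depend on $z$, so Proposition
\ref{tree} applies only after conditioning on $z$. This alone proves nothing,
since $z$ may already reveal $x(0)$. What is needed is a way to predict $v$
which uses $z$ causally. It will be obtained by running the tree on fictitious
receptions, all taken from a small common supply of symbols.

A {\em pool} is a string $\Pi$ of $L$ symbols or blanks. Let
$Q_0(\cdot|\Pi_\tau)$ be the law which returns $\Pi_\tau$ with probability
$K\bar p$, and a blank otherwise. Let $Q_1$ be the mixture of $Q_0$, with weight
$1-k^{-2}$, and the uniform law on all $2^r+1$ letters.

Given $\Pi$, $a$ and the rules of a tree of depth $d$, consider the following
experiment. The root is ignored. At each time $\tau$, each of its children
independently receives a letter drawn from $Q_1(\cdot|\Pi_\tau)$. Below the
children the tree operates as usual, with paths $a$ and fresh nominal arrays.
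Write $Q(v|\Pi,a)$ for the law of the output.

\begin{proposition}\label{pool}
For all rules and all laws of $(u,a,c)$, there is a jointly distributed pool,
with $L/K$ nonblank entries on average, such that the true output $v$ satisfies
$$\E\ln\frac1{Q(v|\Pi,a)}\le S+O(\ln K)(r2^{-d}L+\kappa\Gamma).$$
\end{proposition}

\noindent{\bf Proof of Proposition \ref{pool}:} Keep the notation of the last
proof, with $d'=d$. Given $B$, draw the $\Pi_\tau$ independently of one another
and of everything else, with $\Pr(\Pi_\tau=\sigma)=\xi_\tau(\sigma)/K$.

Fix child $j$, and let $\tilde w$ be given by Lemma \ref{sample} for each value
of $B$. It is generated from $(B,e,s)$, which is a function of $(B,e,w)$. Hence
\begin{align}
D(\tilde w|Z_j)&=D(\tilde w|B,e)+I(\tilde w;Z_j|B,e)\nonumber\\
&\le U_j+I(w;Z_j|B,e)\le U_j+F_j.\label{J}
\end{align}

The next step is to couple $\tilde w$ to the pool. Fix $B$ and $\tau$, and let
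$\psi$ be any law on the letters. For symbols $\sigma$ put
$\psi'(\sigma)=\min\{\psi(\sigma),2\rho_\tau(\sigma)\}$. Let the kernel $R'$
return $\sigma$ with probability $K\psi'(\sigma)/\xi_\tau(\sigma)\le1/2$ when
$\Pi_\tau=\sigma$, and a blank in all other cases. Let the kernel $R$ first
apply $R'$ and then replace a blank by $\sigma$ with probability
$(\psi(\sigma)-\psi'(\sigma))/(1-\sum\psi')$. Averaged over $\Pi_\tau$, the
output of $R$ has law $\psi$. Moreover
\begin{align*}
\E\,\hel(R,R')&\le2\textstyle\sum_\sigma(\psi-\psi')\le4\hel(\psi,\rho_\tau),\\
\E\,\hel(R',Q_0)&\le2\textstyle\sum_\sigma(\sqrt{\psi'}-\sqrt{\rho_\tau})^2
\le2\hel(\psi,\rho_\tau).
\end{align*}
The first line uses $t-2\le2(\sqrt t-1)^2$. The second holds because both
kernels give the blank probability at least $1/2$, so the blank term is no
larger than the other term. Also $\hel(Q_0,Q_1)\le2k^{-2}$, and every
probability in $Q_1$ is at least $k^{-3}$. By the triangle inequality and
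\eqref{hel},
\begin{equation}\label{one}
\E\,D(R\|Q_1)\le O(\ln K)\big(D(\psi\|\rho_\tau)+k^{-2}\big).
\end{equation}

Now regenerate $\tilde w$ from $(Z_j,\Pi)$ one entry at a time. At time $\tau$
use $R$, with $\psi$ the law of $\tilde w_\tau$ given $(Z_j,\tilde w_{<\tau})$.
This preserves the law of $(Z_j,\tilde w)$. By \eqref{J} and \eqref{one}, the
expected divergence of the law of $\tilde w$ given $(Z_j,\Pi)$ from
$\prod_\tau Q_1(\cdot|\Pi_\tau)$ is at most
$$J_j=O(\ln K)(U_j+F_j+Lk^{-2}).$$

Let $W_j(v^j|e,a',s)$ be the law of the subtree's output when $c'$ is fresh and
nominal. The child's rule produces the same $s$ from $\tilde w$ as from $w$, and
the law of $(Z_j,\tilde w)$ has been preserved. So whichever of the two is used
to compute $s$,
$$\E\ln\frac1{W_j}\le H(v^j|B,e,a',s)+D(c'|B,e,a',s),$$
and the right side is at most $H_j+\delta_j$.

Finally, $Q(v|\Pi,a)$ is the product over $j$ of the averages of $W_j$ with
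respect to $\prod_\tau Q_1$. For any laws $\psi,\rho$ and any $W\ge0$, Jensen's
inequality gives
$-\ln\sum\rho W\le D(\psi\|\rho)-\sum\psi\ln W$. Taking for $\psi$ the law of
$\tilde w$ given $(Z_j,\Pi)$,
$$\E\ln\frac1{Q(v|\Pi,a)}\le\sum_j(J_j+H_j+\delta_j).$$
The claim follows from \eqref{delta}, \eqref{F} and \eqref{H}. \qed

\noindent{\bf Proof of Theorem \ref{main}:} Assume that $h(\scr I)>0$ and that
$\scr I$ is large enough to build the network of \S\ref{net}. Let $X=x(0)$ be
uniform on the set $\scr X$ of Lemma \ref{vol}. Let the configurations
$\omega^1,\ldots,\omega^K$ of the $K$ trees be nominal, and independent of one
another and of $X$. Write $\omega$ for all of them together. By (D2),
$$\sum_i\sum_\tau D(\omega^i_\tau|z,X,\omega_{<\tau})\le I(\omega;z|X)\le rL.$$
Choose a tree $i$ for which the inner sum is at most $rL/K$. Use $u,a,c,v$ for
its variables, and $\omega^+$ for the configurations of the later trees. By
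(N3) and (D1),
\begin{equation}\label{tilt}
\sum_\tau D(a_\tau,c_\tau|z,u_{\le\tau},a_{<\tau},c_{<\tau})\le rL/K.
\end{equation}
By (N1) and (N2), $z_\tau$ is a function of the values of $(a,v,\omega^+)$
before time $\tau$. Likewise $(a,v,\omega^+)$ determines everything which the
terminal agent receives before event time $L$. That agent identifies $X$, so
\begin{equation}\label{diff}
\ln|\scr X|=H(v|a,\omega^+)-H(v|X,a,\omega^+).
\end{equation}

Consider the second term. By (N3), $c_\tau$ is independent of
$(X,a,\omega^+,u_{\le\tau},c_{<\tau})$. Therefore
\begin{align*}
H(v|X,a,\omega^+)&\ge\sum_\tau I(c_\tau;v|X,a,\omega^+,u_{\le\tau},c_{<\tau})\\
&=\sum_\tau D(c_\tau|X,a,\omega^+,v,u_{\le\tau},c_{<\tau})\\
&\ge\sum_\tau D(c_\tau|z,a,v,u_{\le\tau},c_{<\tau}).
\end{align*}
Denote the last sum by $\bar S$.

Now consider the first term. For each value of $z$, (N2) gives fixed rules for
the tree and hence a law $Q_z$. Apply Proposition \ref{pool} to the conditional
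law of $(u,a,c)$ given $z$. The average of $S$ over $z$ is $\bar S$, and by
\eqref{tilt} the average of $\Gamma$ is at most $(r+1)L/K$. Thus there is a
pool for which
$$\E\ln\frac1{Q_z(v|\Pi,a)}\le\bar S+O(\ln^4K)2^{-d}L.$$
By (D4), $H(\Pi)=O(\ln K)L/K$.

Fix $(\Pi,a,\omega^+)$ and regard $z$ as a function $z(v)$. Then
$v\mapsto Q_{z(v)}(v|\Pi,a)$ is a probability law. To see why, run the
experiment defining $Q$ in closed loop, passing its output through the later
trees and feeding back the resulting $z$. Because $z_\tau$ depends only on
$v_{<\tau}$, the closed loop produces $v$ exactly when the experiment with the
fixed sequence $z(v)$ does. Since entropy is at most cross entropy,
\begin{align*}
H(v|a,\omega^+)&\le H(\Pi)+\E\ln\frac1{Q_z(v|\Pi,a)}\\
&\le\bar S+O(\ln^4K)2^{-d}L.
\end{align*}

Substitution into \eqref{diff} cancels $\bar S$ and leaves
$\ln|\scr X|\le O(\ln^4K)2^{-d}L$. By Lemma \ref{vol}, letting $L\to\infty$
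gives
$$h(\scr I)\le O\big((r+d)^42^{-d}\big).$$
Take $d$ to be a sufficiently large absolute multiple of $\lceil\ell\rceil$.
Then the right side is at most $\epsilon$, and by \eqref{size} the network needs
at most $2^{c_0\ell(r+\ell)}$ agents from $\scr I$. \qed

\section{Concluding Remarks}

The communication per sample in \cite{source} and \cite{aoi} depends on the size
of the network. Theorem \ref{main} shows that, when communication is counted in
bits, some such dependence is unavoidable. The result concerns directed graphs,
agents who are told only whom they hear, and a limit which applies in every
interval. Nothing is claimed for undirected graphs, or for schemes which save
unused bits for later bursts.

The bounds are not known to be tight. For a fixed unstable scalar system with
one sensor, the least sufficient $r$ has been placed between
$\Omega(\log m/\log\log m)$ and $O(m)$. No attempt has been made to improve the
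upper bound by coding, and the true order of growth is left open.

\end{document}
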